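\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Least-Energy Proof of Stabilization by Damping for Discrete Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the stabilization theorem of Celledoni and H{\o}iseth. It concerns zero-state observable integrators with a discrete energy balance and a positive definite, radially unbounded energy, and says that output damping makes the origin globally asymptotically stable. We replace the invariance principle by the choice of one state of least energy, so that no limit sets, subsequences or limiting energy levels occur. Like the original proof, ours needs a continuous closed-loop step, and an example shows that the statement is false without this tacit assumption. For discrete gradient methods with continuous data, a variant of the argument allows arbitrary choices among the roots of the implicit equation.
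\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ort-Hamiltonian} models describe a physical system through the energy it stores and the power it exchanges with its surroundings. They suggest a natural way of bringing the system to rest, namely to feed the output back so that energy is withdrawn. Under an observability condition this is a standard tool of nonlinear control, see \cite{biw}\cite{khalil} for continuous time and \cite{byrneslin} for discrete time.

A numerical integrator need not inherit this behaviour. Celledoni and H{\o}iseth showed that it does if it satisfies a discrete energy balance and a discrete observability condition, and the energy is positive definite and radially unbounded \cite[Theorem III.3]{ch}. This is the general theorem of their paper, and their results for splitting and collocation methods follow its pattern.

Their proof delegates convergence to LaSalle's discrete invariance principle \cite{lasalle}, whose use for asymptotic stability goes back to Barbashin and Krasovskii \cite{bk}. That principle rests on the properties of limit sets: the limit set of a bounded solution is nonempty, is invariant, attracts the solution, and lies in a single energy level. A complete account is given in \cite{meibullo}. Closely related stability statements are \cite[Corollary 2.6]{bof} and, for discrete port-Hamiltonian systems, the recent \cite[Theorem 6.7]{eh}.

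Here we look for a counterexample of least energy instead. Among the states whose solutions never enter a given small sublevel set of the energy, take one whose energy is smallest. Its successors are again such states, so its solution cannot lose energy, and observability rules this out. The only compactness result needed is the extreme value theorem.

The ingredients are old. Minimizing a quantity that the map would otherwise decrease is the device in the familiar proof of Edelstein's fixed point theorem \cite{edelstein} on a compact space. It is also classical that a stable equilibrium attracts every solution that enters each of its neighbourhoods \cite{bhatia}. We have not seen the stabilization theorem proved by combining the two, although so short an argument may be folklore.

Section~\ref{background} fixes the terminology. Section~\ref{discrete} begins with the theorem and its complete proof. Its later subsections, on which that proof does not depend, treat discrete gradient methods, splitting methods and the need for continuity. Section~\ref{conclusion} concludes.

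\section{Background Theory}
\label{background}
The underlying continuous system is
\begin{IEEEeqnarray}{rCl}
\dot{x}&=&B(x)\nabla H(x)+G(x)u, \label{PHS}\\
y&=&G(x)^T\nabla H(x), \nonumber
\end{IEEEeqnarray}
with state $x\in\R^d$, input and output $u,y\in\R^m$, and $B(x)^T=-B(x)$.

\subsection{Energy and Damping}
Throughout, the energy $H:\R^d\to\R$ is continuously differentiable, \emph{positive definite} ($H(0)=0$ and $H(x)>0$ for $x\neq0$) and \emph{radially unbounded} ($H(x)\to\infty$ as $\|x\|\to\infty$).

Such an $H$ attains a minimum on every nonempty closed set $A\subset\R^d$. Indeed, pick $a\in A$ and minimize over the compact set $A\cap\{H\le H(a)\}$.

Skew-symmetry of $B$ gives $\dot H=y^Tu$, which motivates the following class of inputs.

\begin{definition}
A \emph{damping feedback} is an input $u=-\phi(y)$, where $\phi:\R^m\to\R^m$ satisfies $\phi(0)=0$ and $y^T\phi(y)>0$ for $y\ne0$.
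\end{definition}

\subsection{Stability}
\begin{definition}
For a discrete system with solutions $(x_n)_{n\ge0}$, the origin is \emph{stable} if for each $\varepsilon>0$ it has a neighbourhood from which all solutions satisfy $\|x_n\|<\varepsilon$ for all $n$. It is \emph{globally asymptotically stable} if, in addition, every solution tends to $0$.
\end{definition}

\section{Discrete Passivity Based Control by a Least-Energy Argument}
\label{discrete}

\subsection{Discrete Energy Balance}
Fix a step size $h>0$, and let $x_{n+1}=\Phi_h(x_n,u)$ be a one-step method for \eqref{PHS} with feedback $u=u(y)$. Step $n$ produces stage outputs $y_{n1},\dots,y_{ns}$ and stage inputs $u_{nj}=u(y_{nj})$. As in \cite{ch}, the feedback acts through these stage inputs, so a step in which they all vanish is a step of $\Phi_h(\cdot,0)$ with the same outputs.

\begin{definition}
The method has a \emph{discrete energy balance} if, for some weights $b_j>0$, every step satisfies
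\begin{equation}
H(x_{n+1})-H(x_n)=h\sum_{j=1}^s b_j\,y_{nj}^Tu_{nj}. \label{DEB}
\end{equation}
It is \emph{zero-state observable} if $x_n\equiv0$ is the only solution of $x_{n+1}=\Phi_h(x_n,0)$ whose stage outputs all vanish.
\end{definition}

We make one hypothesis explicit, the continuity of the closed-loop step. In \cite{ch} it enters as a standing assumption of the invariance principle, see \cite{lasalle}\cite{meibullo}. Proposition~\ref{counter} shows that it cannot simply be omitted.

\begin{theorem}[{\cite[Theorem III.3]{ch}}]
\label{main}
Let $H$ be positive definite and radially unbounded, and let the method have a discrete energy balance and be zero-state observable. Let $u=-\phi(y)$ be any damping feedback whose closed-loop step $\Psi:=\Phi_h(\cdot,-\phi):\R^d\to\R^d$ is continuous. Then the origin is globally asymptotically stable for $x_{n+1}=\Psi(x_n)$.
\end{theorem}

\begin{proof}
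With $u_{nj}=-\phi(y_{nj})$, each term of the sum in \eqref{DEB} is negative unless $y_{nj}=0$, in which case $u_{nj}=0$ too. Together with observability this gives:
\begin{itemize}
\item[(E)] \emph{The energy never increases along a solution, and only the zero solution has constant energy.}
\end{itemize}

Given $\varepsilon>0$, put
\begin{equation}
c:=\min_{\|x\|\ge\varepsilon}H(x)>0,\qquad U:=\{x: H(x)<c\}. \label{U}
\end{equation}
Then $U$ is an open neighbourhood of $0$ inside the ball $\|x\|<\varepsilon$, and by (E) no solution leaves it. This proves stability. As $\varepsilon$ is arbitrary, it remains to show that every solution enters $U$.

The initial states for which this fails form the set
\[
A:=\bigcap_{n\ge0}\{x: H(\Psi^n(x))\ge c\},
\]
which is closed by continuity and satisfies $\Psi(A)\subset A$. If $A$ is nonempty, let $z$ minimize $H$ on $A$. The solution from $z$ stays in $A$, so its energy cannot fall below $H(z)$. By (E) its energy is therefore constant, and $z=0$. This contradicts $H(z)\ge c>0$.
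\end{proof}

\begin{remark}
The further assumptions made in \cite{ch}, that the method and its stages are consistent, that $\sum_jb_j=1$ and that $\phi$ is locally Lipschitz, were not used. The proof also gives convergence uniformly on bounded sets of initial states. The open sets $\{x:\Psi^n(x)\in U\}$ increase with $n$ and cover $\R^d$, so one of them contains any given closed ball.
\end{remark}

\begin{remark}
The classical proof, even when cut down to what this theorem requires, still uses (E) and the neighbourhood \eqref{U}. In addition it shows that $H(x_n)$ has a limit $\ell$ and extracts a subsequence $x_{n_k}\to z$. It then passes to the limit along each shifted subsequence $x_{n_k+i}$ to get $H(\Psi^i(z))=\ell$, and finally returns from the subsequence to the whole solution. Above, the single minimization over $A$ takes the place of these four steps.
\end{remark}

\subsection{Discrete Gradient Methods}
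An implicit equation may have several roots, and a choice among them need not be continuous. For the discrete gradient methods of \cite{ch}, continuity of the equation itself is enough. Let $\bar\nabla H$ satisfy
\[
\bar\nabla H(x,x')^T(x'-x)=H(x')-H(x),
\]
and let $\tilde B(x,x')$ and $\tilde G(x,x')$ approximate $B$ and $G$, with $\tilde B$ skew-symmetric. A \emph{step} is a pair $(x,x')$ such that
\begin{equation}
x'-x=h\tilde B\,\bar\nabla H+h\tilde G\,u(\tilde y),\qquad
\tilde y:=\tilde G^T\bar\nabla H, \label{DG}
\end{equation}
where $\tilde B$, $\tilde G$ and $\bar\nabla H$ are evaluated at $(x,x')$. A \emph{solution} is any sequence in which each pair $(x_n,x_{n+1})$ is a step. Multiplying \eqref{DG} by $\bar\nabla H^T$ gives the energy balance
\begin{equation}
H(x')-H(x)=h\,\tilde y^Tu(\tilde y). \label{DGB}
\end{equation}

\begin{proposition}
\label{dg}
Let $H$ be positive definite and radially unbounded, let $u=-\phi(y)$ be a damping feedback, and let $\bar\nabla H$, $\tilde B$, $\tilde G$ and $\phi$ be continuous. Suppose that for $u=0$ only the zero solution of \eqref{DG} has $\tilde y=0$ at every step. Then the origin is globally asymptotically stable for the closed loop \eqref{DG}, whichever root is taken at each step.
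\end{proposition}

\begin{proof}
Property (E) follows from \eqref{DGB} as before, so again it suffices to show that every solution enters the set $U$ in \eqref{U}. Suppose that $(x_n)$ does not, and let $A$ be the closure of $\{x_n:n\ge0\}$. Then $c\le H\le H(x_0)$ on $A$, so $A$ is compact.

From each $x\in A$ there is a step into $A$. To see this, choose indices $n_k$, possibly repeated, with $x_{n_k}\to x$, and pass to a subsequence with $x_{n_k+1}\to x'\in A$. By continuity $(x,x')$ satisfies \eqref{DG}.

Hence some solution starts at a minimizer $z$ of $H$ on $A$ and stays in $A$. By (E) its energy is constant and $z=0$, contradicting $H(z)\ge c$.
\end{proof}

The passage to the limit in this proof is the usual one for closed set-valued maps, and the proposition can also be deduced from the invariance principle in \cite[Theorem C.1]{cmb}.

\begin{remark}
Closed-loop steps exist for every $x$ and $h$, by a standard a priori bound. Schaefer's theorem \cite{schaefer} says that a continuous $T:\R^d\to\R^d$ has a fixed point if the solutions of $v=\lambda T(v)$, $0\le\lambda\le1$, form a bounded set. Let $T(v)$ be the right-hand side of the first equation in \eqref{DG} at $x'=x+v$. Then $v=\lambda T(v)$ describes a step of size $\lambda h$, so $H(x+v)\le H(x)$ by \eqref{DGB}, which bounds $v$. Only continuity in $x'$ is used here.
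\end{remark}

\subsection{Splitting Methods}
After its first paragraph, the proof of Theorem~\ref{main} uses nothing about the method except (E) and continuity. It therefore applies to splitting methods as well. Write $B=B_1+B_2$ with both terms skew-symmetric, and for a damping feedback set
\[
f_1:=B_1\nabla H,\qquad f_2:=B_2\nabla H-G\,\phi(G^T\nabla H).
\]
We state observability on finite time intervals, which is how it is used in the proof of \cite[Theorem III.5]{ch}.

\begin{proposition}
Let $H$ be positive definite and radially unbounded, and let $f_1$, $f_2$ be locally Lipschitz. Let $\Psi$ be a finite composition of their flows over nonnegative times, including a flow of $f_2$ over a positive time. Suppose that any solution of $\dot x=B_2\nabla H$ with $y=0$ on an interval of positive length vanishes there. Then the origin is globally asymptotically stable for $x_{n+1}=\Psi(x_n)$.
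\end{proposition}

\begin{proof}
We have $\dot H=0$ along $f_1$ and $\dot H=-y^T\phi(y)\le0$ along $f_2$. Forward trajectories are thus bounded and exist for all positive times, and $\Psi$ is continuous and does not increase $H$. If $H(\Psi(x))=H(x)$, the energy is constant during every substep. On an $f_2$-substep of positive length this forces $y=0$ and $\phi(y)=0$. The state there is then $0$, so $H(x)=0$ and $x=0$. Hence (E) holds, and the rest of the proof of Theorem~\ref{main} applies unchanged.
\end{proof}

\subsection{Discrete Energy Balance and Discontinuous Methods}
Finally we check that the other hypotheses of \cite[Theorem III.3]{ch} cannot make up for continuity, even with a free choice of step size and feedback.

\begin{proposition}
\label{counter}
There is a system \eqref{PHS} with $H(x)=\frac12\|x\|^2$, and a consistent, zero-state observable method for it with a discrete energy balance, such that for every $h>0$ and every locally Lipschitz damping feedback some solution does not tend to $0$.
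\end{proposition}

\begin{proof}
Take $d=m=2$, $G=I$ and $B=J$, the rotation by a right angle. Put $r=1/h$ and define the positive function
\[
g(x):=\begin{cases}1, & \|x\|\le r,\\ \|x\|-r, & \|x\|>r.\end{cases}
\]
Use \eqref{DG} with $\bar\nabla H=(x+x')/2$, $\tilde B=J$ and $\tilde G=g(x)I$, taking a root $x'$ nearest to $x$. Closed-loop roots exist by the remark after Proposition~\ref{dg}. On any bounded set this is the implicit midpoint rule once $h$ is small, so the method is consistent. It has the energy balance \eqref{DGB}. If $u=0$ and $\tilde y=0$, then $x+x'=0$, and \eqref{DG} gives $x'=x$. Thus $x=0$, and the method is zero-state observable.

Given $h$ and $\phi$, choose $L>0$ with $\|\phi(y)\|\le L\|y\|$ for $\|y\|\le r+1$, and put
\[
\delta:=\min\Big\{1,\frac{1}{4hL(r+1)}\Big\}.
\]
Let $r<\|x\|\le r+\delta$ and write $g=g(x)\in(0,\delta]$. By \eqref{DGB} we have $\|x'\|\le\|x\|$, so $\|\tilde y\|\le g\|x\|\le r+1$ and
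\begin{IEEEeqnarray*}{rCl}
\|x\|\,(\|x\|-\|x'\|)&\le&\|x\|^2-\|x'\|^2\\
&=&2h\,\tilde y^T\phi(\tilde y)\le 2hLg^2\|x\|^2 .
\end{IEEEeqnarray*}
Hence $\|x\|-\|x'\|\le 2hL(r+1)g^2\le g/2$, which gives $\|x'\|\ge r+g/2>r$. No solution leaves the annulus $r<\|x\|\le r+\delta$.
\end{proof}

\section{Conclusion}
\label{conclusion}
We have proved the stabilization theorem of \cite{ch} from the discrete energy balance, observability and the extreme value theorem. With a continuous closed-loop step, the states that never reach a small sublevel set form a closed, positively invariant set, and a point of least energy in it would have to be the origin. The same idea handles splitting methods under finite-interval observability, and discrete gradient methods with continuous data and nonunique roots. Without any continuity assumption the conclusion can fail.

\end{document}
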